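# A von Neumann Alternating Method for Variational Inequalities without Inverse Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating method of Censor, Gibali and Reich converges weakly to a common solution of two variational inequalities with inverse strongly monotone operators. We prove that, with an explicit step size rule, the same conclusion holds in every Hilbert space for paramonotone operators, which may be set-valued. We also treat inconsistent problems and the largest admissible constant step size. The proofs rest on an invariance theorem for weak cluster points, which requires neither compactness nor weak continuity.

**2020 MSC:** 47H05, 47H09, 47J20, 47J25

## 1 Introduction

The *Common Solutions to Variational Inequalities Problem* (CSVIP) was formulated by Censor, Gibali and Reich [12] and investigated in [13, 14]. It asks for a single point that solves several variational inequalities, each with its own set and operator. In this paper we extend the convergence theorem for the alternating method of [13] to a much larger class of operators.

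We begin by stating the problem for set-valued mappings on a real Hilbert space $\mathcal H$.

**Problem 1.1.** For $i=1,\dots,N$, let $C_i\subset\mathcal H$ be nonempty, closed and convex, and let $f_i:\mathcal H\to2^{\mathcal H}$. Find a point of $\Psi:=\bigcap_{i=1}^N SOL(C_i,f_i)$, where
$$SOL(C_i,f_i):=\{x\in C_i\mid \text{some } v\in f_i(x)\text{ satisfies }\langle v,y-x\rangle\ge0\text{ for all }y\in C_i\}.$$

Our main concern is the case $N=2$.

**Problem 1.2.** Given nonempty, closed and convex sets $C,Q\subset\mathcal H$ and mappings $f,g:\mathcal H\to2^{\mathcal H}$, find a point of $\Gamma:=SOL(C,f)\cap SOL(Q,g)$.

For $f=g=0$ this is a convex feasibility problem. Alternating projections then converge strongly for subspaces, by von Neumann [22], and weakly for intersecting convex sets, by Bregman [5]. The main theorem of [13, Theorem 3.5] concerns the iteration
$$x^{k+1}=P_C(I-\lambda f)P_Q(I-\lambda g)(x^k).\tag{1.1}$$
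It states that if $f$ and $g$ are $\alpha$-inverse strongly monotone, $0<\lambda<2\alpha$ and $\Gamma\neq\emptyset$, then $\{x^k\}$ converges weakly to the point $\lim_kP_\Gamma(x^k)$.

We improve this result in three ways.

1. With variable step sizes, inverse strong monotonicity can be replaced by paramonotonicity (Theorem 4.4). If one mapping is strictly monotone, the other need not even be paramonotone. The mappings are maximal monotone and bounded on bounded sets, but may be discontinuous. No constant of the problem has to be known, and no regularity of $C\cap Q$ is needed.
2. The set $\Gamma$ may be empty, provided that $f+g+N_C+N_Q$ has a zero. The limit then solves the variational inequality for $f+g$ on $C\cap Q$.
3. In (1.1) itself, the step size $\lambda=2\alpha$ is allowed under a pointwise strict inequality (Theorem 4.6). This theorem contains [13, Theorem 3.5].

The closest earlier results are the following. The hybrid extragradient method of [14] solves the CSVIP, with strong convergence, for monotone mappings. It is a different iteration, which uses Lipschitz continuity and additional evaluations and projections. For projection and splitting methods with vanishing step sizes, monotonicity yields weak convergence of *averages* of the iterates [3, 10, 24]. Convergence of the iterates themselves is proved for paramonotone operators in finite dimensions by Bello Cruz and Iusem [4], and for subdifferentials in Hilbert space by Alber, Iusem and Solodov [1]. Infinite-dimensional arguments usually rely on a sequential property such as Bruck's demipositivity [8]. Example 2.3 shows that paramonotonicity does not imply this property.

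Paramonotonicity, so named in [15], goes back to Bruck's research announcement [9]. As we recall it, weak convergence of the one-set projection method is stated there under a condition of this kind. A corrigendum followed, which we have not been able to consult. We therefore claim no priority for the one-set statement, and we use nothing from [9].

Our main tool, Theorem 3.1, implies that the weak cluster points of a bounded orbit of a nonexpansive operator always form an invariant set. Invariance for precompact orbits is classical (see Dafermos and Slemrod [16]), and Bruck [11] gave sufficient conditions for it in the weak topology. We are not aware of an earlier unconditional result.

Section 2 collects definitions and auxiliary facts, and Section 3 studies weak cluster points. The two-set algorithm is analyzed in Section 4, and Problem 1.1 is treated in Section 5.

## 2 Preliminaries

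Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. For a nonempty, closed and convex set $D$, we write $P_D$ for the metric projection and $N_D$ for the normal cone mapping, which is empty outside $D$. We have $y=P_D(x)$ if and only if $x-y\in N_D(y)$, and
$$\|P_Dx-P_Dy\|^2+\|(x-P_Dx)-(y-P_Dy)\|^2\le\|x-y\|^2.\tag{2.1}$$
Put $\operatorname{zer}A:=\{x\mid0\in A(x)\}$. Then $SOL(D,A)=\operatorname{zer}(A+N_D)$. For single-valued $A$ and $\lambda>0$, this set equals $\operatorname{Fix}(P_D(I-\lambda A))$.

We use the following standard facts from [6, Chapter II]. Normal cone mappings and continuous monotone operators $\mathcal H\to\mathcal H$ are maximal monotone. If $A$ is maximal monotone, then each set $A^{-1}(a)$ is closed and convex, and the relation "$b(t)\in A(p(t))$ for almost every $t$" defines a maximal monotone mapping on $L^2(0,1;\mathcal H)$.

**Definition 2.1.**

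(i) An operator $h:\mathcal H\to\mathcal H$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism), where $\alpha>0$, if $\langle h(x)-h(y),x-y\rangle\ge\alpha\|h(x)-h(y)\|^2$ for all $x,y$.

(ii) A monotone mapping $A$ is *paramonotone* if $a\in A(x)$, $b\in A(y)$ and $\langle a-b,x-y\rangle=0$ imply $b\in A(x)$.

(iii) Monotone mappings $A_1,\dots,A_m$ are *jointly paramonotone* if, whenever $a_j\in A_j(x)$, $b_j\in A_j(y)$ and $\langle a_j-b_j,x-y\rangle=0$ for all $j$, we have $b_j\in A_j(x)$ for all $j$.

**Remark 2.2.** Ism operators, strictly monotone mappings and subdifferentials, including normal cones, are paramonotone. A family of monotone mappings is jointly paramonotone if every member is paramonotone, or if one member is strictly monotone. The property is preserved when we adjoin paramonotone mappings or multiply the members by positive numbers.

A monotone mapping $A$ is *demipositive* [8] if it has a zero $z$ with the following property: whenever $x_n\rightharpoonup x$, the vectors $a_n\in A(x_n)$ are bounded and $\langle a_n,x_n-z\rangle\to0$, we have $0\in A(x)$.

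**Example 2.3.** Define $\Lambda$ on $\ell^2$ by $\Lambda e_n=\frac n{n+1}e_n$, and on $\mathbb R\times\ell^2$ put
$$f(s,y):=(s-2\|\Lambda y\|,\;y).$$
For $x=(s,y)$, $x'=(s',y')$ and $d=\|\Lambda y\|-\|\Lambda y'\|$, we have
$$\langle f(x)-f(x'),x-x'\rangle=(s-s'-d)^2+\|y-y'\|^2-d^2.$$
Since $|d|<\|y-y'\|$ when $y\ne y'$, the Lipschitz operator $f$ is strictly monotone. Its only zero is the origin. However, $x_n=(1,e_n)\rightharpoonup(1,0)$, while $\langle f(x_n),x_n\rangle=2/(n+1)\to0$ and $1\le\|f(x_n)\|\le2$. Thus $f$ is neither demipositive nor ism.

The next three lemmata are variants of known facts; see [2], [7] and [23], respectively.

**Lemma 2.4.** *Let $A_1,\dots,A_m$ be maximal monotone and jointly paramonotone. If $a_j\in A_j(z)$ and $\sum_ja_j=0$, then $\operatorname{zer}(\sum_jA_j)=\bigcap_jA_j^{-1}(a_j)$. In particular, this set is closed and convex.*

**Proof.** Suppose that $b_j\in A_j(x)$ and $\sum_jb_j=0$. The nonnegative numbers $\langle b_j-a_j,x-z\rangle$ add up to zero, so they all vanish. Hence $a_j\in A_j(x)$ for all $j$. The reverse inclusion is clear. ∎

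**Lemma 2.5.** *Let $B$ be maximal monotone on a Hilbert space. Suppose that $b_n\in B(p_n)$, $p_n\rightharpoonup p$, $b_n\rightharpoonup b$ and $\langle b_n,p_n\rangle\to0$. Then $\langle b,p\rangle\le0$, and equality implies $b\in B(p)$.*

**Proof.** For $c\in B(y)$, passing to the limit in $\langle b_n-c,p_n-y\rangle\ge0$ gives $\langle b-c,p-y\rangle\ge\langle b,p\rangle$. If $\langle b,p\rangle\ge0$, then maximality yields $b\in B(p)$, and the choice $(y,c)=(p,b)$ shows that $\langle b,p\rangle=0$. ∎

**Lemma 2.6.** *Let $Z$ be nonempty, closed and convex, and let $\delta_k\to0$. Suppose that*
$$\|x^l-z\|^2\le\|x^k-z\|^2+\delta_k\qquad(z\in Z,\ l\ge k),$$
*and that all weak cluster points of $\{x^k\}$ lie in $Z$. Then there is $x^*\in Z$ such that $x^k\rightharpoonup x^*$ and $P_Z(x^k)\to x^*$.*

**Proof.** The numbers $d_k=\operatorname{dist}(x^k,Z)$ satisfy $d_l^2\le d_k^2+\delta_k$ for $l\ge k$, so they converge. By (2.1),
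$$\|P_Zx^l-P_Zx^k\|^2\le\|x^l-P_Zx^k\|^2-d_l^2\le d_k^2-d_l^2+\delta_k.$$
Hence $P_Zx^k\to x^*\in Z$. If $w$ is a weak cluster point of the bounded sequence $\{x^k\}$, then the inequality $\langle w-P_Zx^k,x^k-P_Zx^k\rangle\le0$ gives $\|w-x^*\|^2\le0$ in the limit. ∎

## 3 Weak cluster points

Let $G$ be either $\mathbb Z$ or $\mathbb R$, and put $G_+:=G\cap[0,\infty)$. Condition (3.1) below is a form of Djafari Rouhani's almost nonexpansiveness [17].

**Theorem 3.1.** *Let $u:G_+\to\mathcal H$ be bounded, and assume that $R:=\lim_{t\to\infty}\|u(t)\|$ exists. Suppose that*
$$\|u(s+h)-u(t+h)\|^2\le\|u(s)-u(t)\|^2+\varepsilon(s)\qquad(s,t,h\in G_+,\ s\le t),\tag{3.1}$$
*where $\varepsilon(s)\to0$ as $s\to\infty$. If $\tau,t_n\in G_+$, $t_n\to\infty$, $u(t_n)\rightharpoonup w$ and $u(t_n+\tau)\rightharpoonup w'$, then $\|w'\|=\|w\|$.*

**Proof.** *Step 1: a stationary model.* By (3.1), for each $h\in G_+$ the function $\|u(s)-u(s+h)\|^2$ increases by at most $\varepsilon(s)$ after time $s$. It therefore has a limit. Since $\|u(s)\|\to R$, the limit
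$$\gamma(h):=\lim_{s\to\infty}\langle u(s),u(s+h)\rangle$$
exists for every $h\in G$. The kernel $\gamma(h-h')=\lim_s\langle u(s+h),u(s+h')\rangle$ is symmetric and positive semidefinite. Hence there are a Hilbert space $\mathcal K$ and vectors $\xi(h)\in\mathcal K$, $h\in G$, with dense linear span, such that
$$\langle\xi(h),\xi(h')\rangle=\gamma(h-h').$$
In particular, $\|\xi(h)\|=R$.

*Step 2: representation of the correlations.* Fix a free ultrafilter on $\mathbb N$. For $h\in G$, let $W(h)$ be the weak limit of $u(t_n+h)$ along it. Then $W(0)=w$ and $W(\tau)=w'$. For $s\in G_+$ and finitely many real numbers $c_h$, weak lower semicontinuity of the norm gives
$$\Big\|\sum_hc_hW(s+h)\Big\|\le\lim_n\Big\|\sum_hc_hu(t_n+s+h)\Big\|=\Big\|\sum_hc_h\xi(h)\Big\|.$$
Thus $\xi(h)\mapsto\langle u(s),W(s+h)\rangle$ extends to a linear functional on $\mathcal K$ of norm at most $\|u(s)\|$. So there is $\eta(s)\in\mathcal K$ with $\|\eta(s)\|\le\|u(s)\|$ and
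$$\langle\eta(s),\xi(h)\rangle=\langle u(s),W(s+h)\rangle\qquad(h\in G).\tag{3.2}$$

*Step 3: almost monotonicity.* Let $s'\ge s$ and $h\in G$. For all large $n$, (3.1) gives
$$\|u(s')-u(t_n+s'+h)\|^2\le\|u(s)-u(t_n+s+h)\|^2+\varepsilon(s).$$
Expanding the squares, passing to the limit along the ultrafilter and using (3.2), we obtain
$$\langle\eta(s'),\xi(h)\rangle\ge\langle\eta(s),\xi(h)\rangle-\delta(s),\tag{3.3}$$
where
$$2\delta(s):=\varepsilon(s)+\sup_{r\ge s}\big|\|u(s)\|^2-\|u(r)\|^2\big|\to0.$$
It follows that $\langle\eta(s),\xi(h)\rangle$ converges for each $h$. Since $\eta$ is bounded, $\eta(s)\rightharpoonup\eta_\infty$ for some $\eta_\infty\in\mathcal K$.

*Step 4: uniformity in $h$.* Let $\rho>0$, and choose $s_0$ such that $\delta(s)\le\rho$ for $s\ge s_0$. Letting $s'\to\infty$ in (3.3), we get
$$\langle\eta(s)-\eta_\infty,\xi(h)\rangle\le\rho\qquad(s\ge s_0,\ h\in G).$$
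By Mazur's theorem, some convex combination $\bar\eta$ of vectors $\eta(s_1),\dots,\eta(s_l)$, with all $s_i\ge s_0$, satisfies $\|\bar\eta-\eta_\infty\|\le\rho$. For $s\ge\max_is_i$ and every $h$, (3.3) now yields
$$\langle\eta(s),\xi(h)\rangle\ge\langle\bar\eta,\xi(h)\rangle-\rho\ge\langle\eta_\infty,\xi(h)\rangle-(1+R)\rho.$$
Consequently,
$$\lim_{s\to\infty}\ \sup_{h\in G}|\langle\eta(s)-\eta_\infty,\xi(h)\rangle|=0.\tag{3.4}$$

*Step 5: conclusion.* Because (3.4) is uniform, we may take $h=-s$. By (3.2),
$$\langle u(s+\tau),w'\rangle-\langle u(s),w\rangle=\langle\eta(s+\tau)-\eta(s),\xi(-s)\rangle\to0.$$
Along $s=t_n$, the left-hand side tends to $\|w'\|^2-\|w\|^2$. ∎

The first consequence replaces the theorem of Opial used in [13]. Its convergence assertion is known for linear contractions (Foguel [20]) and in finite dimensions [19].

**Corollary 3.2.** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive, let $z\in\operatorname{Fix}T$, and put $x^k=T^kx^0$. If $w$ is a weak cluster point of $\{x^k\}$, then so is $Tw$, and $\|Tw-z\|=\|w-z\|$.*

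*In particular, if $\|Tx-z\|<\|x-z\|$ for all $x\notin\operatorname{Fix}T$, then $\{x^k\}$ converges weakly to $\lim_kP_{\operatorname{Fix}T}(x^k)$.*

**Proof.** We may assume that $z=0$, so that $\|x^k\|$ converges. Choose $k_n\to\infty$ with $x^{k_n}\rightharpoonup w$ and $x^{k_n+1}\rightharpoonup w'$. Theorem 3.1, with $G=\mathbb Z$ and $\varepsilon=0$, gives $\|w'\|=\|w\|$. Expanding $\|x^{k_n+1}-Tw\|^2\le\|x^{k_n}-w\|^2$ and passing to the limit, we obtain
$$\|Tw-w'\|^2\le\|w'\|^2-\|w\|^2=0.$$
This proves the first assertion. The second follows from it and Lemma 2.6, since $\operatorname{Fix}T$ is closed and convex. ∎

The second consequence concerns vanishing step sizes.

**Theorem 3.3.** *Let $A_1,\dots,A_m$ be maximal monotone and jointly paramonotone, with $Z:=\operatorname{zer}(\sum_jA_j)\ne\emptyset$. Let $\lambda_k>0$, $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$. Suppose that, for some constant $M$,*
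$$x^{k+1}=x^k-\lambda_k\sum_{j=1}^ma_j^k,\qquad a_j^k\in A_j(p_j^k),\qquad\|a_j^k\|\le M,\qquad\|p_j^k-x^k\|\le M\lambda_k.$$
*Then $x^k\rightharpoonup x^*\in Z$ and $P_Z(x^k)\to x^*$.*

**Proof.** Take $z\in Z$ and $a_j\in A_j(z)$ with $\sum_ja_j=0$, and put
$$e_k:=\sum_j\langle a_j^k-a_j,p_j^k-z\rangle.$$
Each term of this sum is nonnegative. Expanding the square gives
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\lambda_ke_k+K\lambda_k^2,\tag{3.5}$$
where $K=m^2M^2+2M\sum_j(M+\|a_j\|)$. Hence $\|x^k-z\|$ converges and $\sum_k\lambda_ke_k<\infty$. By Lemma 2.4, the same vectors $a_j$, and so the same $K$, serve for every $z\in Z$. In view of Lemma 2.6, it remains to show that each weak cluster point $w$ belongs to $Z$.

Translating, replacing $A_j$ by $A_j-a_j$ and enlarging $M$, we may assume that $z=0$ and that all $a_j=0$. Let $t_k=\sum_{l<k}\lambda_l$. For $t\in[t_k,t_{k+1})$, define
$$\lambda(t)=\lambda_k,\qquad b_j(t)=a_j^k,\qquad p_j(t)=p_j^k,\qquad u(t)=x^k-(t-t_k)\sum_ja_j^k.$$
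The curve $u$ is bounded and Lipschitz, and $\|u(t)\|$ converges. Moreover, $\|u(t)-p_j(t)\|\le(m+1)M\lambda(t)$. Since $u'=-\sum_jb_j$ almost everywhere, monotonicity of the $A_j$ gives
$$\frac d{dh}\|u(s+h)-u(t+h)\|^2\le4m(m+1)M^2\big(\lambda(s+h)+\lambda(t+h)\big)$$
for almost every $h$. Thus (3.1) holds with $G=\mathbb R$ and
$$\varepsilon(s)=8m(m+1)M^2\int_s^\infty\lambda(t)\,dt.$$
This tends to zero because $\int_0^\infty\lambda(t)\,dt=\sum_k\lambda_k^2<\infty$.

Now let $x^{k_n}\rightharpoonup w$, and put $s_n=t_{k_n}$ and $\mathcal L=L^2(0,1;\mathcal H)$. After passing to a subsequence, $b_j(s_n+\cdot)\rightharpoonup q_j$ in $\mathcal L$ for every $j$. Define
$$\zeta(\tau):=w-\int_0^\tau\sum_jq_j(t)\,dt\qquad(0\le\tau\le1).$$
Integration is a bounded linear operation, so $u(s_n+1)\rightharpoonup\zeta(1)$ in $\mathcal H$ and $u(s_n+\cdot)\rightharpoonup\zeta$ in $\mathcal L$. As $\lambda_k\to0$, we also have $p_j(s_n+\cdot)\rightharpoonup\zeta$ in $\mathcal L$. By Theorem 3.1,
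$$2\sum_j\langle q_j,\zeta\rangle_{\mathcal L}=\|\zeta(0)\|^2-\|\zeta(1)\|^2=0.\tag{3.6}$$
On the other hand,
$$0\le\langle b_j(s_n+\cdot),p_j(s_n+\cdot)\rangle_{\mathcal L}\le\sum_{k\ge k_n}\lambda_ke_k\to0.$$
Lemma 2.5, applied in $\mathcal L$, shows that every term of the sum in (3.6) is nonpositive. Hence every term vanishes, and the same lemma gives $q_j(\tau)\in A_j(\zeta(\tau))$ almost everywhere.

Since $0\in A_j(0)$, the function $\langle q_j(\tau),\zeta(\tau)\rangle$ is nonnegative. Its integral is zero, so it vanishes almost everywhere. Joint paramonotonicity now yields $\zeta(\tau)\in\bigcap_jA_j^{-1}(0)=Z$ for almost every $\tau$. As $\zeta$ is continuous and $Z$ is closed, $w=\zeta(0)\in Z$. ∎

## 4 The Algorithm

We turn to Problem 1.2. Put $Z:=\operatorname{zer}(f+N_C+g+N_Q)$, and note that
$$\Gamma\subset Z\subset SOL(C\cap Q,f+g).$$
We work under two conditions. Both hold under the hypotheses of [13, Theorem 3.5].

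**Condition 4.1.** The mappings $f$ and $g$ are maximal monotone, have nonempty values, are bounded on bounded sets, and are jointly paramonotone.

**Condition 4.2.** $Z\ne\emptyset$.

The following algorithm is (1.1) with a variable step size. The division by accumulated squares is in the spirit of adaptive gradient methods [18]. Here it keeps the step sizes square summable while preventing them from becoming small relative to the infeasibility of the iterates.

**Algorithm 4.3.**

**Initialization:** Take any $x^0\in\mathcal H$, and set $L=1$, $S_0=1$ and $\sigma_{-1}=0$.

**Iterative step:** Put
$$\beta_k=\frac1{k+1}+\frac{\sigma_{k-1}}{S_k},\qquad\lambda_k=\frac{\beta_k}{L},$$
and compute, with arbitrary selections,
$$\begin{aligned}y^k&=P_Q(x^k-\lambda_kv_1^k),&v_1^k&\in g(x^k),\\ x^{k+1}&=P_C(y^k-\lambda_kv_2^k),&v_2^k&\in f(y^k).\end{aligned}\tag{4.1}$$
If $V_k:=\max_i\|v_i^k\|>L$, double $L$ and repeat the step from $x^k$. Otherwise accept it and set
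$$\sigma_k=\|y^k-x^k\|+\|x^{k+1}-y^k\|,\qquad S_{k+1}=S_k+\sigma_k^2.$$

**Theorem 4.4.** *Under Conditions 4.1 and 4.2, Algorithm 4.3 makes only finitely many repetitions in total. Its iterates converge weakly to a point $x^*\in Z$, and*
$$x^*=\lim_{k\to\infty}P_Z(x^k).$$
*If $\Gamma\neq\emptyset$, then $Z=\Gamma$, so $x^*$ solves Problem 1.2.*

*The same convergence holds for (4.1) with any positive step sizes such that*

*(a) $\sum_k\lambda_k=\infty$;*

*(b) $\sum_k\lambda_k^2(1+V_k^2)<\infty$;*

*(c) $\max\{\operatorname{dist}(x^k,C),\operatorname{dist}(x^k,Q)\}=O(\lambda_k)$.*

**Proof.** For use in Section 5, we write the proof for $N$ sets. Here $N=2$, $(C_1,f_1)=(Q,g)$ and $(C_2,f_2)=(C,f)$. An iteration then reads
$$y_0^k=x^k,\qquad y_i^k=P_{C_i}(y_{i-1}^k-\lambda_kv_i^k),\quad v_i^k\in f_i(y_{i-1}^k),\qquad x^{k+1}=y_N^k,\tag{4.2}$$
and $\sigma_k=\sum_i\|y_i^k-y_{i-1}^k\|$. We have
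$$n_i^k:=\lambda_k^{-1}(y_{i-1}^k-y_i^k)-v_i^k\in N_{C_i}(y_i^k).$$
Induction on $i$ gives the following observation, which also applies to rejected trials.

(B) If the points $x^k$ and the step sizes range over bounded sets, then so do all $y_i^k$ and $v_i^k$.

*Step 1: (b) implies that $\{x^k\}$ is bounded and $\sum_k\sigma_k^2<\infty$.* Choose $z\in Z$, $v_i\in f_i(z)$ and $n_i\in N_{C_i}(z)$ such that the vectors $b_i=v_i+n_i$ add up to zero. By monotonicity, $\langle v_i^k-v_i,y_{i-1}^k-z\rangle\ge0$ and $\langle n_i^k-n_i,y_i^k-z\rangle\ge0$. Therefore
$$\begin{aligned}\|y_i^k-z\|^2&=\|y_{i-1}^k-z\|^2-\|y_i^k-y_{i-1}^k\|^2-2\lambda_k\langle v_i^k+n_i^k,y_i^k-z\rangle\\ &\le\|y_{i-1}^k-z\|^2-\|y_i^k-y_{i-1}^k\|^2\\&\quad+2\lambda_k\|v_i^k-v_i\|\,\|y_i^k-y_{i-1}^k\|-2\lambda_k\langle b_i,y_i^k-z\rangle.\end{aligned}\tag{4.3}$$
Note that $\sum_i\langle b_i,y_i^k-z\rangle=\sum_i\langle b_i,y_i^k-x^k\rangle$ and $\|y_i^k-x^k\|\le\sigma_k$. With $c=\max_i\|v_i\|+\sum_i\|b_i\|$, summation of (4.3) gives
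$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|x^k-z\|^2-\frac{\sigma_k^2}N+2\lambda_k(V_k+c)\sigma_k\\&\le\|x^k-z\|^2-\frac{\sigma_k^2}{2N}+2N\lambda_k^2(V_k+c)^2.\end{aligned}\tag{4.4}$$
The last term is summable by (b), and the claim follows.

*Step 2: Algorithm 4.3 satisfies (a)–(c).* By (B), each iteration is accepted after finitely many trials. For $k\ge1$,
$$\frac{\sigma_{k-1}^2}{S_k^2}=\frac{S_k-S_{k-1}}{S_k^2}\le\frac1{S_{k-1}}-\frac1{S_k},$$
so $\sum_k\beta_k^2<\infty$. Accepted steps satisfy $\lambda_k^2(1+V_k^2)\le2\beta_k^2$, which proves (b).

By Step 1, $\{x^k\}$ is bounded and $S_\infty:=\lim_kS_k$ is finite. By (B), the selections in all trials are uniformly bounded. Hence $L$ is doubled only finitely often and reaches a final value $L_\infty$. Now $\lambda_k\ge\beta_k/L_\infty$, which gives (a). Since $y_i^{k-1}\in C_i$, we also get
$$\operatorname{dist}(x^k,C_i)\le\sigma_{k-1}\le S_\infty L_\infty\lambda_k\qquad(k\ge1),$$
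which is (c).

*Step 3: (a)–(c) imply convergence.* By Step 1 and (B), the sequence $\{V_k\}$ is bounded. Comparing $y_i^k$ with $P_{C_i}(x^k)$, we obtain
$$\|y_i^k-x^k\|\le\|y_{i-1}^k-x^k\|+\lambda_kV_k+\operatorname{dist}(x^k,C_i).$$
Thus $\|y_i^k-x^k\|=O(\lambda_k)$ by (c), and so the vectors $n_i^k$ are bounded. Moreover,
$$x^{k+1}=x^k-\lambda_k\sum_i(v_i^k+n_i^k).$$
The $2N$ mappings $f_i$ and $N_{C_i}$ are jointly paramonotone by Remark 2.2. Theorem 3.3 therefore applies and gives both limits.

*Step 4: the consistent case.* If $z\in\Gamma$, we can choose $v_i\in f_i(z)$ with $-v_i\in N_{C_i}(z)$. By Lemma 2.4, every $w\in Z$ satisfies $v_i\in f_i(w)$ and $-v_i\in N_{C_i}(w)$ for all $i$. Hence $Z=\Gamma$. ∎

**Remark 4.5.**

1. For $g=0$ and $Q=\mathcal H$, iteration (4.1) is the projection method for one variational inequality, and (c) is automatic. Take $\lambda_k=\theta_k/\max\{1,V_k\}$ with a positive sequence $\{\theta_k\}\in\ell^2\setminus\ell^1$. Then (b) holds, and (a) follows from Step 1 and (B).

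2. Prescribed step sizes suffice for regular intersections. Suppose that $C$ is bounded and $\operatorname{dist}(x,C\cap Q)\le\kappa\operatorname{dist}(x,Q)$ on $C$, where $\kappa\ge1$. Take $\lambda_k=1/(k+1)$. Then $\{V_k\}$ is bounded by (B). By (2.1), the numbers $d_k=\operatorname{dist}(x^k,C\cap Q)$ satisfy
$$d_{k+1}\le(1-\kappa^{-2})^{1/2}d_k+2V_k\lambda_k\qquad(k\ge1).$$
Hence $d_k=O(\lambda_k)$, and (a)–(c) hold. We do not know whether (c) can be omitted in general.

3. Monotonicity alone is not enough. Let $C=Q=\mathbb R^2$ and $g=0$, and let $f$ be the rotation through a right angle. Then $\Gamma=\{0\}$, but $\|x^{k+1}\|^2=(1+\lambda_k^2)\|x^k\|^2$ for any step sizes.

4. Strong convergence can fail already for $f=g=0$, by Hundal's example [21].

We now return to constant step sizes.

**Theorem 4.6.** *Let $f,g:\mathcal H\to\mathcal H$ be $\alpha$-ism, let $z\in\Gamma$, and let $0<\lambda\le2\alpha$. If $\lambda=2\alpha$, assume in addition that, for $h=f$ and $h=g$,*
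$$\langle h(x)-h(z),x-z\rangle>\frac\lambda2\|h(x)-h(z)\|^2\quad\text{whenever }h(x)\ne h(z).\tag{4.5}$$
*Then every sequence generated by (1.1) converges weakly to the point $\lim_kP_\Gamma(x^k)\in\Gamma$.*

**Proof.** For $\lambda<2\alpha$, (4.5) is automatic. Let $(D,h)$ be $(C,f)$ or $(Q,g)$, and put $U_h=P_D(I-\lambda h)$. The identity
$$\|(I-\lambda h)x-(I-\lambda h)y\|^2=\|x-y\|^2-2\lambda\langle h(x)-h(y),x-y\rangle+\lambda^2\|h(x)-h(y)\|^2$$
shows that $U_h$ is nonexpansive. Suppose that $\|U_hx-z\|=\|x-z\|$. Since $U_hz=z$, the identity and (4.5) give $h(x)=h(z)$. Then (2.1), applied to $x-\lambda h(x)$ and $z-\lambda h(z)$, gives $U_hx=x$.

Let $T=U_fU_g$. If $\|Tx-z\|=\|x-z\|$, it follows first that $U_gx=x$ and then that $U_fx=x$, so $x\in\Gamma$. Thus $\operatorname{Fix}T=\Gamma$, and $\|Tx-z\|<\|x-z\|$ outside $\Gamma$. Corollary 3.2 completes the proof. ∎

**Remark 4.7.** At $\lambda=2\alpha$, the operator $I-\lambda f$ need not be averaged. An example satisfying (4.5) is $f=I+\Lambda$ on $\ell^2$, with $\Lambda$ as in Example 2.3, $\alpha=1/2$ and $\lambda=1$. Condition (4.5) cannot be dropped: for $f=I$, $g=0$, $C=Q=\mathcal H$ and $\lambda=2$, we get $x^k=(-1)^kx^0$.

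## 5 The general CSVIP

For Problem 1.1 we give a sequential and a parallel method. Both take the initialization, the formulas for $\lambda_k$ and $S_k$, and the doubling of $L$ from Algorithm 4.3.

**Algorithm 5.1.**

**Iterative step:** Compute $x^{k+1}$ by (4.2), and use $\sigma_k=\sum_{i=1}^N\|y_i^k-y_{i-1}^k\|$.

**Algorithm 5.2.** Fix weights $\omega_i>0$ with $\sum_i\omega_i=1$.

**Iterative step:** Choose $v_i^k\in f_i(x^k)$, and compute
$$y_i^k=P_{C_i}(x^k-\lambda_kv_i^k),\qquad x^{k+1}=\sum_{i=1}^N\omega_iy_i^k,\qquad\sigma_k=\sum_{i=1}^N\|y_i^k-x^k\|.$$

**Theorem 5.3.** *Let $f_1,\dots,f_N$ be maximal monotone and jointly paramonotone, with nonempty values, and bounded on bounded sets. Put $\omega_i=1/N$ in the case of Algorithm 5.1, and assume that*
$$Z:=\operatorname{zer}\Big(\sum_{i=1}^N\omega_i(f_i+N_{C_i})\Big)\neq\emptyset.$$
*Then the iterates of either algorithm converge weakly to the point $\lim_kP_Z(x^k)\in Z$. If $\Psi\ne\emptyset$, then the assumption on $Z$ holds and $Z=\Psi$.*

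**Proof.** For Algorithm 5.1, this is what the proof of Theorem 4.4 establishes.

For Algorithm 5.2, replace $y_{i-1}^k$ by $x^k$ in the definition of $n_i^k$ and in (4.3), and choose the $b_i$ so that $\sum_i\omega_ib_i=0$. Multiply (4.3) by $\omega_i$, sum over $i$, and use the convexity of $\|\cdot\|^2$. This gives (4.4) with $N/\min_i\omega_i$ in place of $N$, and hence Step 1.

Step 2 is unchanged, because $\operatorname{dist}(x^{k+1},C_i)\le\sum_l\omega_l\|y_l^k-y_i^k\|\le\sigma_k$. In Step 3 we have
$$\|y_i^k-x^k\|\le\lambda_kV_k+\operatorname{dist}(x^k,C_i)=O(\lambda_k),\qquad x^{k+1}=x^k-\lambda_k\sum_i\omega_i(v_i^k+n_i^k).$$
So Theorem 3.3 applies to the mappings $\omega_if_i$ and $\omega_iN_{C_i}$. Step 4, applied to the same mappings, gives the last assertion. ∎
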